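# The Ghost of Newton: Every Stable Fixed Point of EM Overfits in High-Dimensional Multi-Reference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-reference alignment (MRA), a signal of length $d$ is estimated from $n$ noisy, randomly shifted copies. Balanov, Huleihel and Bendory observed that expectation–maximization (EM) can approach the true signal and then move far away from it, and called this the *Ghost of Newton*. We prove that the phenomenon is unavoidable in high dimension, and we determine its size.

Let the norm of the signal be at most a fixed multiple of the noise level $\sigma$, and let $n=d^{\nu+o(1)}$ with $1<\nu<2$. With high probability, every local maximum of the likelihood has squared error at least $(1-o(1))\sigma^2\log(d^2/n)$. The same holds for the limit of EM from almost every initialization. For $\nu\ge4/3$ we prove a matching upper bound, including the constant. Thus the error of maximum likelihood diverges in a regime where the error with known shifts, $\sigma^2d/n$, vanishes.

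For band-limited signals we also describe the trajectory. From a nearby template, EM reaches the truth, stays there for at least $n/d^{1+o(1)}$ iterations, and finally converges to the truth plus a high-frequency ghost. The ghost disappears for $\nu>2$, where its energy is $\sigma^2d^{1+o(1)}/\sqrt n$. Early stopping or shrinkage, tuned using only $n$ and $d$, removes it for every $\nu>1$.

## 1 Introduction

Structures in cryo-electron microscopy (cryo-EM) are computed by repeatedly aligning noisy images to the current estimate and averaging them. This refinement is known to build noise into the structure [22], and standard protocols are designed to limit the damage [20]. We ask how much noise it builds in when the model is correct and the unknown alignments are marginalized exactly. We answer this question for multi-reference alignment.

### 1.1 Problem description

Let $\mathcal T_\ell$ be the cyclic shift by $\ell\in\mathbb Z_d$ on $\mathbb R^d$. We observe
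$$y_i=\mathcal T_{\ell_i}x^\star+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the shifts $\ell_i$ are uniform, $\xi_i\sim\mathcal N(0,\sigma^2I)$, and all these variables are independent. Error is measured by $d_{\rm orb}(x,x^\star)=\min_\ell\|x-\mathcal T_\ell x^\star\|$. The standard estimator is the maximum likelihood estimator (MLE), computed in practice by EM [21].

**The Ghost of Newton.** Balanov, Huleihel and Bendory [2] ran EM on shifted noisy copies of a portrait of Newton. The portrait emerged and then deteriorated, while the likelihood kept increasing. They attributed this to the difference between the empirical and population EM maps, and proved an upper bound on the error under local contraction and invariance assumptions. An upper bound does not show that deterioration must occur or how large it is. They left its mitigation as an open problem.

**The likelihood in fixed dimension.** For fixed $d$, the sample complexity of MRA is studied in [4, 16] and its likelihood landscape in [9, 10, 13]. In this setting the MLE is consistent. For symmetric two-component mixtures with little or no signal, EM has the slow error rate $(d/n)^{1/4}$, up to logarithms [7, 24]. That error still vanishes when $n\gg d$.

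**MRA in high dimension.** Romanov, Bendory and Ordentlich [18] considered random signals with $\|x^\star\|^2\approx a\sigma^2\log d$. They found a phase transition at $a=2$, and showed that $\Omega(d^{2-a})$ samples are necessary when $a<1$. Dou, Fan and Zhou [6] obtained minimax rates for continuous MRA, and showed that the MLE attains them when $\|x^\star\|^2\gtrsim\sigma^2\log d$. The bias caused by aligning pure noise to a fixed template is analyzed in [3, 25]. To our knowledge, no earlier result locates the local maxima of the empirical likelihood for weak signals when $d\ll n\ll d^2$.

### 1.2 Main results

Throughout, $d\to\infty$ and
$$\frac{\log n}{\log d}\to\nu\in(1,\infty),\qquad\|x^\star\|\le R\sigma,\tag{1.2}$$
where $R$ is an arbitrary constant. This includes pure noise and the low signal-to-noise scaling $\|x^\star\|\ll\sigma$ of [2]. It also includes any fixed continuous signal, observed in white noise of any fixed level, on increasingly fine grids. No genericity of $x^\star$ is assumed.

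**Theorem (informal).** *If $d\ll n\ll d^2$, every local maximum of the likelihood has squared error of order $\sigma^2\log d$. If $d^{4/3}\le n\ll d^2$, this error is asymptotic to $\sigma^2\log(d^2/n)$.*

| Sample size | Signals | Squared error of converged EM, divided by $\sigma^2$ | Result |
|---|---|---|---|
| $1<\nu<4/3$ | all | between $(2-\nu)\log d$ and $2(\sqrt\nu-\sqrt{\nu-1})^2\log d$, to leading order | Theorem 3.1 |
| $4/3\le\nu<2$ | all | $(1+o(1))\log(d^2/n)$ | Theorem 3.1 |
| $\nu>2$ | band-limited | $d^{1+o(1)}/\sqrt n$ outside the band | Theorem 4.2 |

**Initialization cannot help.** The theorem covers all local maxima at once. For $\nu<2$ there is none near the truth, so EM leaves the truth even when it starts there, after an arbitrarily small random perturbation.

**The failure is not a lack of information.** For band-limited signals, the same run of EM that ends with diverging error first passes through consistent estimates (Theorem 4.3). This proves the rise and fall of accuracy observed in [2], and gives two remedies (Corollary 4.4).

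## 2 Preliminaries and fundamental properties

### 2.1 Notation

Capital letters denote unitary discrete Fourier transforms: $X_k$, $X_k^\star$ and $Y_{ik}$ are the $k$-th coefficients of $x$, $x^\star$ and $y_i$. Frequency sets $A\subset\mathbb Z_d$ are always symmetric, $A=-A$, and $\Pi_A$ is the corresponding orthogonal projection. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The notation $\tilde O$ hides powers of $\log d$, and "w.h.p." means with probability tending to one.

### 2.2 Finite-sample EM dynamics

Let $P_x$ be the law of one observation when the signal is $x$. Its density with respect to $P_0$, and the normalized log-likelihood, are
$$Z_x(y)=\frac1d\sum_\ell\exp\Big(\frac{\langle y,\mathcal T_\ell x\rangle-\|x\|^2/2}{\sigma^2}\Big),\qquad\mathcal L_n(x)=\frac1n\sum_i\log Z_x(y_i).$$
The responsibilities $\gamma_\ell(x;y)\propto\exp(\langle y,\mathcal T_\ell x\rangle/\sigma^2)$ form a probability vector. Write
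$$\gamma_{i\ell}=\gamma_\ell(x;y_i),\qquad z_{i\ell}=\mathcal T_\ell^{-1}y_i,\qquad\bar z_i=\sum_\ell\gamma_{i\ell}z_{i\ell}.$$
EM iterates $\hat x^{(t+1)}=M_n(\hat x^{(t)})$. The map and its Jacobian are
$$M_n(x)=\frac1n\sum_i\bar z_i=x+\sigma^2\nabla\mathcal L_n(x),\qquad J_n(x)=\frac1{n\sigma^2}\sum_i\Big(\sum_\ell\gamma_{i\ell}z_{i\ell}z_{i\ell}^\top-\bar z_i\bar z_i^\top\Big).\tag{2.1}$$

**Definition 2.1.** A fixed point $x$ of $M_n$ is *stable* if $J_n(x)\preceq I$, equivalently $\nabla^2\mathcal L_n(x)\preceq0$.

Every local maximum, including the MLE, is a stable fixed point. The following standard consequence of [1, 14] is proved in Appendix A.4.

**Proposition 2.2.** *For all $x$, $\mathcal L_n(M_n(x))\ge\mathcal L_n(x)+\|M_n(x)-x\|^2/(2\sigma^2)$. Almost surely, EM converges to a stable fixed point from Lebesgue-almost every initialization.*

## 3 The energy of the ghost

Define
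$$\alpha(\nu)=\begin{cases}2(\sqrt\nu-\sqrt{\nu-1})^2,&1<\nu\le4/3,\\2-\nu,&4/3\le\nu<2,\end{cases}\qquad\qquad\mathcal S(x)=\sum_{i,\ell}\gamma_{i\ell}^2.$$
The quantity $\mathcal S(x)$ measures the confidence of the alignments. It equals $n/d$ for uniform responsibilities and $n$ for hard assignments.

**Theorem 3.1 (Energy of the ghost).** *Assume (1.2) with $1<\nu<2$, and fix $\varepsilon>0$. W.h.p. the following hold.*

1. *(Upper bound.) Every fixed point satisfies $d_{\rm orb}^2(x,x^\star)\le(\alpha(\nu)+\varepsilon)\sigma^2\log d$.*
2. *(Lower bound.) Every stable fixed point satisfies $d_{\rm orb}^2(x,x^\star)\ge(2-\nu-\varepsilon)\sigma^2\log d$.*
3. *(Overconfidence.) Every stable fixed point satisfies $d^{1-\varepsilon}\le\mathcal S(x)\le d^{1+\varepsilon}$, whereas $\mathcal S(x^\star)\le(n/d)\log d$.*

The proof is in Appendices B and C. Combining the theorem with Proposition 2.2 gives the following law.

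**Corollary 3.2.** *Let $4/3\le\nu<2$. Let $\hat x$ be the MLE, or the limit of EM from any initialization that has a density conditionally on the data. Then*
$$\frac{d_{\rm orb}^2(\hat x,x^\star)}{\sigma^2\log(d^2/n)}\to1\quad\text{in probability.}$$

The case $x^\star=0$ is the Einstein from Noise setting. Population EM converges to zero there [2], but finite-sample EM converges to a structure of diverging energy.

**The mechanism.** Here is a heuristic for the lower bound, with $\sigma=1$. The first matrix in $J_n$ is a weighted sample covariance, whose eigenvalues spread around $1$ by about $\sqrt{d\mathcal S}/n$. The second matrix lowers the average eigenvalue by about $\mathcal S/n$. Stability therefore requires $\mathcal S\gtrsim d$. For a fixed $x$ with nearly orthogonal shifts, $\mathcal S\approx ne^{\|x\|^2}/d$, which gives $\|x\|^2\gtrsim\log(d^2/n)$.

The difficulty is that $x$ depends on the data. Its $d$ degrees of freedom can force about $d/\log d$ samples into confident alignments, and this alone makes $\mathcal S$ nearly $d$. A uniform law of large numbers cannot resolve this scale. The proof separates large and small responsibilities, and controls the large ones through the fixed-point equation.

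**The curve $\alpha$.** We have $\alpha(\nu)=2\nu\rho^*(1/\nu)$, where $\rho^*$ is the detection boundary for sparse normal mixtures [5, 12]. Its linear branch also inverts the sample-size bound of [18]. Informally, EM invents a structure about as strong as the weakest unstructured signal that the data could resolve.

## 4 From the truth to the ghost

To separate the signal from the ghost, we now consider smooth signals. The results of this section are proved in Appendix D.

**Assumption 4.1.** The noise level $\sigma$ is fixed, and $x^\star_j=d^{-1/2}f(2\pi j/d)$ for a fixed real trigonometric polynomial $f$ of degree at most $k_0$.

Write $x=x_{\rm in}+x_{\rm out}$, where $x_{\rm in}$ contains the frequencies $|k|\le k_0$. The algorithms below do not use $k_0$.

### 4.1 The consistency threshold

**Theorem 4.2.** *Under Assumption 4.1, let $\nu>1$ and $\varepsilon>0$.*

1. *The MLE $\hat x$ satisfies $d_{\rm orb}(\hat x_{\rm in},x^\star)\to0$ in probability.*
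2. *W.h.p., every fixed point satisfies $\sum_{|k|>k_0}|X_k|^4\le\sigma^4d^{1+\varepsilon}/n$.*
3. *If $\nu>2$, then w.h.p. every stable fixed point satisfies*
$$\sigma^2d^{1-\varepsilon}/\sqrt n\le\|x_{\rm out}\|^2\le\sigma^2d^{1+\varepsilon}/\sqrt n.$$

Hence the MLE is consistent for $\nu>2$ and, by Theorem 3.1, inconsistent for $\nu<2$. Part 2 shows that the ghost is diffuse: each of its Fourier coefficients vanishes, even when its total energy diverges.

### 4.2 The trajectory of EM

Let the template be sampled, as in Assumption 4.1, from a fixed trigonometric polynomial $g$ of degree at most $k_0$. Let $\hat x^{(0)}$ be this template plus an independent random vector that has a density and whose norm tends to zero in probability.

**Theorem 4.3 (Ghost of Newton).** *Under Assumption 4.1, there is $r=r(f,k_0,\sigma)>0$ such that the following hold whenever $\|g-f\|_{L^2}<r$ and $\nu>1$. If $f=0$, one may take $r=\infty$.*

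1. *(EM reaches the truth.) For every $\varepsilon\in(0,\nu-1)$ and every sequence $t_d\to\infty$,*
$$\max_{t_d\le t\le n/d^{1+\varepsilon}}d_{\rm orb}(\hat x^{(t)},x^\star)\to0\quad\text{in probability.}$$
2. *(EM leaves the truth.) The iterates converge almost surely to a point $\hat x$, and $d_{\rm orb}(\hat x_{\rm in},x^\star)\to0$ in probability. If $\nu<2$, then w.h.p.*
$$(2-\nu-o(1))\,\sigma^2\log d\le\|\hat x_{\rm out}\|^2\le(\alpha(\nu)+o(1))\,\sigma^2\log d.$$

**Corollary 4.4 (Mitigation).** *Under Assumption 4.1, both of the following estimators are consistent for every $\nu>1$:*

1. *EM, initialized as in Theorem 4.3 and stopped after $\lceil\sqrt{n/d}\,\rceil$ iterations;*
2. *any maximizer of $\mathcal L_n(x)-\sqrt{d/n}\,\|x\|^2/(2\sigma^2)$.*

## 5 Discussion and outlook

**The range $1<\nu<4/3$.** Here our two constants differ by a factor less than two, and we have not closed the gap. Different local maxima may have different energies in this range. We also do not determine the time at which the ghost appears, beyond the lower bound in Theorem 4.3.

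**Stronger signals and other groups.** The experiments in [2] have $\nu\approx1.2$ and $\|x^\star\|^2/\sigma^2\approx20$, which is comparable to $\log d$. A numerical prediction for them would require letting $R$ grow with $d$. Our proofs also use commutativity of the shifts, so rotations and tomographic projections remain open.

**Regularization.** Cryo-EM software penalizes the likelihood with a Gaussian prior [19]. In MRA, Theorem 3.1 shows that some such intervention is necessary when $d\ll n\ll d^2$. A better optimizer cannot replace it, because every local maximum overfits.

# Appendix

**Appendix organization.** Appendix A collects tools. Appendix B proves the upper bound in Theorem 3.1, and Appendix C proves its other two parts. Appendix D proves the results of Section 4.

We scale so that $\sigma=1$. Constants $C,c>0$ may depend on $R$, $\nu$ and other fixed parameters. For functions of $y$, the symbols $\mathbb E$ and $\mathbb P$ refer to a fresh observation $y\sim P_{x^\star}$, with $x$ held fixed, and $\mathbb E_0$ refers to $y\sim P_0$.

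## A Preliminaries

### A.1 Identities

For a vector $a$ indexed by shifts, put $\hat a(k)=\sum_\ell a_\ell e^{2\pi\mathrm ik\ell/d}$ and $\mathcal C_va=\sum_\ell a_\ell\mathcal T_\ell v$. Write $z_\ell=\mathcal T_\ell^{-1}y$. The $k$-th Fourier coefficient of $\sum_\ell a_\ell z_\ell$ is $\hat a(k)Y_k$, and that of $\mathcal C_va$ is $\overline{\hat a(k)}V_k$. Also $\sum_k|\hat a(k)|^2=d\|a\|^2$ and $\|\mathcal C_v\|^2=d\max_k|V_k|^2$. Define
$$m_x(y)=\mathcal C_x\gamma(x;y)=\nabla_y\log Z_x(y),\qquad q_k=\mathbb E|\hat\gamma(k)|^2.$$
A star indicates $x=x^\star$. Thus $m_\star(y)$ is the conditional mean of the shifted signal given $y$. Differentiation in $y$ gives
$$\nabla\gamma_\ell=\gamma_\ell(\mathcal T_\ell x-m_x),\qquad\nabla^2\gamma_\ell=\gamma_\ell\big[(\mathcal T_\ell x-m_x)^{\otimes2}-\operatorname{Cov}_{j\sim\gamma}(\mathcal T_jx)\big].$$

We repeatedly use that *a shift-invariant function of $y$ has the same law under $P_x$ as under $\mathcal N(x,I)$*. Taking $y=x^\star+\xi$, Gaussian integration by parts gives
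$$\Big\|\mathbb E\sum_\ell\gamma_\ell z_\ell z_\ell^\top-I\Big\|_*\le R^2+4R\|x\|+5\|x\|^2.\tag{A.1}$$
It also gives $\mathbb E[\hat\gamma(k)\Xi_k]=X_k(1-q_k)$, where $\Xi$ is the transform of $\xi$. By Cauchy–Schwarz, $|X_k|(1-q_k)\le\sqrt{q_k}$, so
$$q_k\ge\min(1/2,\,|X_k|^2/4).\tag{A.2}$$
Finally, Jensen's inequality gives $\gamma^\star_\ell\le d^{-1}e^{\langle y,\mathcal T_\ell\tilde x\rangle}$, where $\tilde x$ is $x^\star$ minus its mean. Hence
$$\sum_kq_k^\star=d\,\mathbb E\|\gamma^\star\|^2\le e^{4R^2}.\tag{A.3}$$

### A.2 Concentration

**Lemma A.1.** *W.h.p. the following hold.*

1. *$\max_{i,k}|Y_{ik}|^2\le\Lambda:=C\log d$.*
2. *$\|\sum_{i\in\mathcal I}\bar z_i\|\le C(\sqrt{d|\mathcal I|}+|\mathcal I|\sqrt{\log d})$ for all $x$ and all sets $\mathcal I$ of samples.*
3. *$\mathcal S(x^\star)\le(n/d)\log d$.*
4. *The numbers $p_k=\sum_i(|Y_{ik}|^2-1)$ all exceed $-C\sqrt{n\log d}$, and at least $0.4d$ of them exceed $c\sqrt n$.*

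*Proof.* Part 1 is a Gaussian union bound, and part 3 follows from (A.3) and Markov's inequality. For the other parts, condition on the true shifts. A sum $\sum_{i\in\mathcal I}z_{ij_i}$ is Gaussian, with covariance $|\mathcal I|I$ and mean of norm at most $R|\mathcal I|$. There are at most $(nd)^{|\mathcal I|}$ such sums of a given size, and $\sum_{i\in\mathcal I}\bar z_i$ is a convex combination of them. This gives part 2. The $p_k$ with $0\le k\le d/2$ are independent and stochastically at least as large as for $x^\star=0$. Part 4 follows from chi-square tails, the central limit theorem and the law of large numbers. ∎

We work on this event. By part 2, the range of $M_n$ lies in a ball $\mathcal B=\{\|x\|^2\le C\log d\}$.

Put $D=d\log^2d$. We use the following forms of Bernstein's inequality (see [23] for background). If the $\zeta_i$ are i.i.d., with subexponential norm at most $b$ and second moment at most $v$, then with probability at least $1-2e^{-D}$,
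$$\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\le C\big(\sqrt{nvD}+bD\log d\big).\tag{A.4}$$
To verify Bernstein's moment condition, split the moments at $|\zeta_i|=Cb\log d$. With $v=b^2$, the same bound holds for all partial sums of conditionally subexponential martingale differences. If $0\le\zeta_i\le b$, then with probability at least $1-e^{-s}$,
$$\sum_i\zeta_i\le2n\mathbb E\zeta_1+Cbs.\tag{A.5}$$

**Uniformity.** On the event of Lemma A.1, the sums and expectations compared below are $d^C$-Lipschitz in their continuous parameters. A net of $\mathcal B$ of any inverse polynomial mesh has $e^{O(d\log d)}$ points, and there are at most $2^d$ frequency sets. So an inequality that fails with probability $O(e^{-D})$ for fixed parameters holds w.h.p. for all parameters, up to an additive error $d^{-C'}$ with $C'$ arbitrarily large. For example, (A.4) gives
$$\sup_{x\in\mathcal B}\Big(|\mathcal L_n(x)-\mathbb E\log Z_x|+\|M_n(x)-M(x)\|\Big)=\tilde O(\sqrt{d/n}),\tag{A.6}$$
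where $M$ is the population EM map.

The next lemma is a form of the small deviation inequality of Paouris and Valettas [15].

**Lemma A.2.** *Let $\xi$ be standard Gaussian and $\psi$ convex, with $\mathbb P(|\psi(\xi)-a|<b)\ge3/4$. Then $\mathbb P(\psi(\xi)\le a-tb)\le e^{-ct^2}$ for $t\ge1$.*

*Proof.* Ehrhard's inequality for convex sets [8] implies that the standard normal quantile of $\mathbb P(\psi\le s)$ is concave in $s$. This quantile is at most $-c_0$ at $a-b$ and at least $c_0$ at $a+b$, where $c_0$ is the upper quartile. It is therefore at most $-c_0t$ at $a-tb$. ∎

### A.3 A consequence of stability

Let $W_A=\Pi_A\big(\sum_{i,\ell}\gamma_{i\ell}z_{i\ell}z_{i\ell}^\top-nI\big)\Pi_A$, and let $W_A^+$ be its positive part.

**Lemma A.3.** *If $|A|\ge0.7d$, then $\operatorname{tr}W_A^+\ge cd\sqrt n$ and $\|W_A\|_*=\tilde O(\operatorname{tr}W_A^+)$. If $J_n(x)\preceq I$, then*
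$$\operatorname{tr}W_A^+\le\Lambda\sum_i\sum_{k\in A}|\hat\gamma_i(k)|^2.$$

*Proof.* In the Fourier basis, the diagonal of $W_A$ is $(p_k)_{k\in A}$ for every $x$. So $\operatorname{tr}W_A^+\ge\sum_{k\in A}(p_k)_+$, and $\|W_A\|_*=2\operatorname{tr}W_A^+-\sum_{k\in A}p_k$. Apply Lemma A.1(4). By (2.1), $J_n(x)\preceq I$ implies $W_A\preceq\sum_i\Pi_A\bar z_i\bar z_i^\top\Pi_A$, and hence $\operatorname{tr}W_A^+\le\sum_i\|\Pi_A\bar z_i\|^2$. ∎

### A.4 Proof of Proposition 2.2

The ascent inequality follows from convexity of $\mathcal L_n(x)+\|x\|^2/2$. Bounded gradient iterates of a real-analytic function that satisfy this inequality converge [1], and the limit is a fixed point.

The map $M_n$ ignores the mean of $x$, and takes values in the hyperplane of vectors whose mean equals that of the data. On this hyperplane $J_n$ is positive definite, since the differences of the shifts of $y_1$ almost surely span $\mathbf 1^\perp$. For a $C^1$ map with everywhere invertible derivative, the points attracted to fixed points with an eigenvalue of modulus greater than one form a null set [14]. ∎

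## B The upper bound

### B.1 The structure of fixed points

The lemmas of this subsection hold for every $\nu>1$. Fix a small $\eta>0$, and put
$$e_A(x)=\mathbb E\|\Pi_Am_x\|^2=\sum_{k\in A}|X_k|^2q_k.$$

**Lemma B.1.** *For large $d$, all $x\in\mathcal B$ and all $A$, we have $\mathbb E\|\nabla\Pi_Am_x\|_F^2\le d^{\eta/2}e_A+1/n$.*

*Proof.* Let $c_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $u=\Pi_Am_x(x^\star+\xi)$. Then $\mathbb E\|\nabla^pu\|_F^2=\sum_jj(j-1)\cdots(j-p+1)c_j$.

The tensor $\nabla^pm_x$ is the cumulant of order $p+1$ of $\mathcal T_\ell x$, with $\ell\sim\gamma$. Expanding it in products of moment tensors shows that its Frobenius norm is at most $C_p\|x\|^{p+1}$. Hence $\sum_{j>d^{\eta/2}}jc_j=\tilde O(d^{-\eta(p-1)/2})$, which is at most $1/n$ for a large fixed $p$. The remaining terms contribute at most $d^{\eta/2}e_A$. ∎

**Lemma B.2.** *W.h.p., for all $x\in\mathcal B$ and all $A$,*
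$$\langle\Pi_Ax,\,M_n(x)-x\rangle\le\mathbb E\langle m_\star,\Pi_Am_x\rangle-\tfrac34e_A+d^{1+\eta}/n.$$

*Proof.* Put $h=\Pi_Ax$ and $u=\Pi_Am_x$. The left side is the sample mean of the invariant function $\zeta(y)=\langle y,u\rangle-\|h\|^2$. Since $\operatorname{div}u=\|h\|^2-\|u\|^2$, at $y=x^\star+\xi$ we have
$$\zeta=\langle x^\star,u\rangle+\big(\langle\xi,u\rangle-\operatorname{div}u\big)-\|u\|^2.$$
By integration by parts, the middle term has mean zero and second moment at most $\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_F^2$. By equivariance of $u$, the first term has mean $\mathbb E\langle m_\star,u\rangle$. Using Lemma B.1,
$$\mathbb E\zeta=\mathbb E\langle m_\star,u\rangle-e_A,\qquad\mathbb E\zeta^2\le Cd^{\eta/2}e_A+3/n.$$
Moreover $|\zeta|\le\max_\ell|\langle z_\ell,h\rangle|+\|h\|^2$, which has subexponential norm $O(\log d)$. By (A.4) and the arithmetic–geometric mean inequality, the sample mean deviates by at most $e_A/4+\tilde O(d^{1+\eta/2}/n)$, uniformly. ∎

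Taking $A=\mathbb Z_d$ and using $\|m_\star\|\le R$, we find that every fixed point satisfies
$$\mathbb E\|m_x\|^2\le C_1,\tag{B.1}$$
where $C_1$ depends only on $R$.

**Lemma B.3.** *If $x$ satisfies (B.1) and $w=\Pi_Ax$, then $\mathbb E|\log Z_w|\le C$ and $\mathbb P(\log Z_w\le-t)\le Ce^{-ct^2}$ for $t\ge0$.*

*Proof.* The ratio $Z_\star/Z_x$ and the norm of its gradient are invariant. We may therefore replace $P_x$ by $\mathcal N(x,I)$ and apply the Gaussian logarithmic Sobolev inequality [11], which gives
$$\mathrm{KL}(P_{x^\star}\|P_x)\le\tfrac12\mathbb E\|m_\star-m_x\|^2\le C.$$
Data processing under $y\mapsto\Pi_Ay$ gives $\mathbb E\log Z_w\ge\mathbb E\log Z_{\Pi_Ax^\star}-C\ge-C$. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb P(\log Z_w>t)\le(\mathbb E_0Z_\star^2)^{1/2}e^{-t/2}\le e^{(R^2-t)/2}.$$
This proves the first claim. The second follows from Lemma A.2, because $\log Z_w(x^\star+\xi)$ is convex in $\xi$. ∎

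**Lemma B.4.** *For a fixed point $x$, let $A=\{k:|X_k|^2q_k>4|X_k^\star|^2q_k^\star\}$ and $h=\Pi_Ax$. Then $\|x-h\|\le C$, $\ \sum_{k\in A}|X_k|^4\le16d^{1+\eta}/n$, and*
$$\mathcal O:=\mathbb E\sum_{\ell,j}\gamma_\ell\gamma_j\langle\mathcal T_\ell h,\mathcal T_jh\rangle^2\le d^{1+2\eta}/n.$$

*Proof.* We have $\mathbb E\langle m_\star,\Pi_Am_x\rangle\le\sum_{k\in A}|X_k^\star||X_k|\sqrt{q_k^\star q_k}\le e_A/2$. Lemma B.2 then gives $e_A\le4d^{1+\eta}/n$, and (A.2) gives the bound on fourth powers.

For $k\notin A$, (A.2) implies $|X_k|^2\le8|X_k^\star|^2+4|X_k^\star|\sqrt{q_k^\star}$. Summing and using (A.3) bounds $\|x-h\|$.

Finally, with $u=\Pi_Am_x$ we have $\sum_\ell\gamma_\ell(\mathcal T_\ell h)^{\otimes2}=(\nabla u)\Pi_A+uu^\top$. So $\mathcal O\le2\mathbb E\|\nabla u\|_F^2+2\|x\|^2e_A$, and Lemma B.1 applies. ∎

### B.2 Proof of Theorem 3.1(1)

On $\mathcal B$ we have $d_{\rm orb}^2(x,x^\star)=\|x\|^2+O(\sqrt{\log d})$, so it suffices to bound $\|x\|^2$. Suppose that a fixed point has $\rho:=\|x\|^2=a\log d$ with $a\ge\alpha(\nu)+\varepsilon$. We bound $\mathcal O$ from below.

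Put $Q(y)=\sum_\ell\gamma_\ell\langle h,\mathcal T_\ell h\rangle^2$. By shift symmetry, $\mathcal O=\mathbb E_0[Z_\star\,d\gamma_0\,Q]$, and $d\gamma_0=e^{\langle y,x\rangle-\rho/2}/Z_x$. Translating the Gaussian measure gives, for every $\theta$,
$$\mathcal O=\mathbb E_\xi\Big[\frac{Z_\star Q}{Z_x}(y_\theta)\,e^{-\theta\langle\xi,h\rangle-\theta^2\|h\|^2/2}\Big],\qquad y_\theta=x+\xi+\theta h.\tag{B.2}$$

By Lemma B.3, which also applies to $x^\star$, the invariant set $\{|\log Z_x|,|\log Z_\star|\le C_2\}$ has $P_{x^\star}$-probability at least $1/2$ for a large constant $C_2$. Its $P_x$-probability is therefore at least $e^{-2C_2}/2$. So with probability at least $c$ over $\xi$, the point $y_0$ lies in this set and $|\langle\xi,h\rangle|,|\langle\xi,x\rangle|\le C\sqrt\rho$.

Fix such a $\xi$, and let $\psi(\theta)=\log Z_x(y_\theta)$. For $\theta\in[0,1]$ we have
$$Z_\star(y_\theta)\ge e^{-C\sqrt\rho},\qquad Q(y_\theta)\ge\psi'(\theta)^2,\qquad Q(y_\theta)\ge\gamma_0\|h\|^4\ge d^{-1}e^{(\theta+1/2)\rho-\psi(\theta)-C\sqrt\rho}.$$
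These use, respectively, that $\log Z_\star$ is $R$-Lipschitz, that $\psi'=\sum_\ell\gamma_\ell\langle h,\mathcal T_\ell h\rangle$, and that $\|h\|^2\ge\rho-C$.

Fix $\theta_1\in[1/\rho,1]$. There are two cases.

- If $\psi$ reaches $C_2+1$ on $[0,\theta_1]$, then $\int\psi'^2\ge1$ up to the first such time. Hence $\int_0^{\theta_1}Qe^{-\psi}\ge c$.
- Otherwise, integration over $[\theta_1-1/\rho,\theta_1]$ gives $\int_0^{\theta_1}Qe^{-\psi}\ge d^{-1-o(1)}e^{(\theta_1+1/2)\rho}$.

Integrating (B.2) over $[0,\theta_1]$ now gives
$$-\frac{\log\mathcal O}{\log d}\le\frac{\theta_1^2a}2+\big(1-(\theta_1+\tfrac12)a\big)_++o(1).$$
Take for $\theta_1$ the point of $[1/\rho,1]$ closest to $1/a-1/2$. The right side becomes $E(a)+o(1)$, where
$$E(a)=\begin{cases}1-a,&a\le2/3,\\(2-a)^2/(8a),&2/3\le a\le2,\\0,&a\ge2.\end{cases}$$
The function $E$ is strictly decreasing on $(0,2]$, and $E(\alpha(\nu))=\nu-1$. So $E(a)\le E(\alpha(\nu)+\varepsilon)<\nu-1$. For small $\eta$ this contradicts Lemma B.4. ∎

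## C The lower bound

In this appendix $1<\nu<2$. We show that stable fixed points have $\mathcal S\ge d^{1-o(1)}$, and then that fixed points of small norm do not.

### C.1 Small responsibilities

Fix $\kappa=\kappa(d)\in[1,d]$. For $x\in\mathcal B$, let
$$F(x)=\{k:\ d|X_k|^2\le\kappa,\ \ d|X_k^\star|^2\le\kappa\}.$$
Its complement has at most $Cd\log d/\kappa$ elements. Call $v$ *flat for $x$* if $v=\Pi_{F(x)}v$ and $d|V_k|^2\le\kappa$ for all $k$.

**Lemma C.1.** *W.h.p. the following holds for all $x\in\mathcal B$, all $v$ flat for $x$, and all $\tau\in[1/d,1]$. Let $\mathcal I$ be any set of samples and $H$ any set of pairs $(i,\ell)$. Put $N=|\mathcal I|+|H|$ and $L=\{(i,\ell)\notin H:i\notin\mathcal I\}$. If $\gamma_{i\ell}\le\tau$ on $L$, then*
$$\Big|\sum_L\gamma_{i\ell}\langle z_{i\ell}-x,v\rangle\Big|=\tilde O\Big(\kappa\tau(d+N)+\frac\kappa\tau\sum_L\gamma_{i\ell}^2\Big).$$

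The proof uses a nonlinear Gaussian change of variables, in the manner of Ramer [17].

*Proof.* **Step 1: One sample.** Fix $x$, $F=F(x)$, $v$, $\tau$, a nonempty set of shifts, and a mass $\mu\in(0,1]$. Let $a(y)$ be proportional to $\gamma(x;y)$ on this set of shifts and zero elsewhere, with total mass $\mu$. Put $u=\mathcal C_va$ and $\mathcal G=\{y:\max_\ell a_\ell<2\tau\}$.

For $y,y'\in\mathcal G$, let $b_\ell<2\tau$ be the logarithmic mean of $a_\ell(y)$ and $a_\ell(y')$. Since both vectors have the same mass,
$$a(y)-a(y')=\Big(\operatorname{diag}b-\frac{bb^\top}{\sum_\ell b_\ell}\Big)\mathcal C_x^\top(y-y').$$
The matrix in parentheses lies between $0$ and $\operatorname{diag}b$. So $\|u(y)-u(y')\|\le2\kappa\tau\|y-y'\|$ whenever $y-y'$ is in the range of $\Pi_F$. Since $u$ takes values in this range, the map $y\mapsto y-\theta u(y)$ is injective on $\mathcal G$ for $\theta=\pm1/(4\kappa\tau)$.

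Similarly, $\nabla u=\mathcal C_v(\operatorname{diag}a-aa^\top/\mu)\mathcal C_x^\top$. On $\mathcal G$, the matrix $U=(\nabla u)\Pi_F$ satisfies $\|\theta U\|\le1/2$ and $\|U\|_F\le\kappa\|a\|$. The power series of the logarithm gives
$$\log\det(I-\theta\nabla u)=\log\det(I-\theta U)\ge-\theta\operatorname{div}u-\theta^2\kappa^2\|a\|^2.$$
Let $p$ be the Lebesgue density of $P_{x^\star}$. By convexity of $\log Z_\star$,
$$\log\frac{p(y-\theta u)}{p(y)}\ge\theta\langle y-m_\star,u\rangle-\frac{\theta^2}2\|u\|^2.$$
Injectivity gives $\int_{\mathcal G}p(y-\theta u)\det(I-\theta\nabla u)\,dy\le1$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal G}\exp(\theta\Delta-2\theta^2\kappa^2\|a\|^2)\big]\le1,\qquad\Delta:=\langle y-m_\star,u\rangle-\operatorname{div}u.\tag{C.1}$$

**Step 2: All samples.** Fix also $\mathcal I$ and $H$. For each sample appearing in $L$, use its shifts in $L$ and a fixed mass $\mu_i$, with $\mu_i=1$ if the sample has no pair in $H$. Multiply the inequalities (C.1) and apply Markov's inequality. Except with probability $2e^{-s}$, either some $y_i\notin\mathcal G_i$, or
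$$\Big|\sum_i\Delta_i\Big|\le4\kappa\tau s+\frac\kappa{2\tau}\sum_i\|a_i\|^2.\tag{C.2}$$
Take $s=(d+N)\log^2d$. For each $N$ there are $e^{O((d+N)\log d)}$ choices of $F$, $\mathcal I$, $H$, a dyadic $\tau$, and net points for $x$, $v$ and the at most $N$ free masses. So (C.2) holds for all of these choices w.h.p. Round the given $\tau$ up to a dyadic number and choose the net points closest to the true parameters, with $\mu_i=\sum_{\ell:(i,\ell)\in L}\gamma_{i\ell}$. Then every $y_i\in\mathcal G_i$, and $a_{i\ell}=\gamma_{i\ell}$ on $L$ up to a negligible error.

**Step 3: The remaining terms.** The formula for $\nabla u$ gives
$$\sum_\ell a_\ell\langle z_\ell-x,v\rangle=\Delta+\langle m_\star,u\rangle-\langle\mathcal C_xa,\mathcal C_va\rangle/\mu.$$
Put $t=\sum_L\gamma_{i\ell}^2$. The last term is at most $\kappa\|a\|^2/\mu$ in absolute value. This equals $\kappa\|a\|^2$ when $\mu=1$ and is always at most $2\kappa\tau$, so its sum is at most $\kappa t+2\kappa\tau N$. Also $|\langle m_\star,u\rangle|\le\kappa\|\gamma^\star\|\|a\|$. By Lemma A.1(3) and $n\log d\le d^2$, the sum of these terms is at most $\kappa\sqrt{dt}\le\kappa(\tau d+t/\tau)$. ∎

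### C.2 The spread of the spectrum

Define $\mathcal S_\tau=\sum_{i,\ell}\gamma_{i\ell}\min(\gamma_{i\ell},\tau)$, so that $\mathcal S_\tau\le\mathcal S_1=\mathcal S$.

**Lemma C.2.** *W.h.p., for all $x\in\mathcal B$, $\tau\in[1/d,1]$ and $|A|\ge0.8d$,*
$$\frac d\tau\min(\mathcal S_\tau,d\tau^2)=\tilde O(\operatorname{tr}W_A^+).$$

*Proof.* By Lemma A.3, it suffices to bound the left side by $\tilde O(\|W_A\|_*+d\sqrt n)$. We do so for fixed parameters, with failure probability $O(e^{-D})$. The left side is at most $d\sqrt{d\mathcal S_\tau}$, so only the case $\mathcal S_\tau>(n/d)\log^2d$ needs proof.

**Step 1: A convex potential.** We work with symmetric matrices on the range of $\Pi_A$. Put $\lambda=d\tau$ and
$$\Phi(W)=\max_{\|B\|\le1}\Big\{\langle B,W\rangle-\frac\lambda2\|B\|_F^2\Big\}\le\|W\|_*.$$
This is the Huber smoothing of the nuclear norm. The maximizer is obtained by clipping the eigenvalues of $W/\lambda$ to $[-1,1]$. Each eigenvalue outside $[-\lambda/2,\lambda/2]$ contributes at least $\lambda/8$ to $\Phi$.

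Let $U_i=\Pi_A(\sum_\ell\gamma_{i\ell}z_{i\ell}z_{i\ell}^\top-I)\Pi_A$ and $W^{(j)}=\sum_{i\le j}U_i$. Let $B_i$ be the maximizer at $W^{(i-1)}$, and let $\mathsf P_i$ be the spectral projection of $W^{(i-1)}$ onto $[-\lambda/2,\lambda/2]$. Write
$$\Phi(W^{(i)})-\Phi(W^{(i-1)})=\langle B_i,U_i\rangle+r_i.$$
Testing the maximum with $B_i+E$ shows that
$$r_i\ge\langle E,U_i\rangle-\frac\lambda2\|E\|_F^2\quad\text{whenever }E=\mathsf P_iE\mathsf P_i\text{ and }\|E\|\le\tfrac12.\tag{C.3}$$
In particular $r_i\ge0$.

**Step 2: The martingale part.** The matrix $B_i$ depends only on earlier samples. We have $|\langle B_i,U_i\rangle|\le\max_\ell|z_{i\ell}^\top B_iz_{i\ell}-\operatorname{tr}B_i|$, which has conditional subexponential norm $O(\sqrt d\log d)$. By (A.1), the conditional mean of $\langle B_i,U_i\rangle$ is $O(\log d)$. By (A.4), all partial sums of these terms are
$$\tilde O(d\sqrt n+d^{3/2}+n)=\tilde O(d\sqrt n).$$

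If $\Phi(W^{(j)})>\lambda d/40$ for some $j$, then $\Phi(W_A)\ge d^2\tau/40-\tilde O(d\sqrt n)$, and we are done. Otherwise every $\mathsf P_i$ has rank at least $0.8d-d/5>d/2$.

**Step 3: The increasing part.** Call $i$ *exceptional* if $\operatorname{rank}\mathsf P_i\ge d/2$ but $\min_\ell\|\mathsf P_iz_{i\ell}\|^2<d/4$. Given the earlier samples, this has probability at most $e^{-cd}$. So, except with probability $e^{-D}$, at most $\log^3d$ samples are exceptional.

Let $\Gamma=\sum_\ell\gamma_{i\ell}(\mathsf P_iz_{i\ell})^{\otimes2}$, and define $\Gamma_\tau$ in the same way with weights $\min(\gamma_{i\ell},\tau)$. Lemma A.1(1) gives $\|\Gamma_\tau\|\le\lambda\Lambda$ and $\operatorname{tr}\Gamma_\tau\le d\Lambda$. Also $\|\Gamma_\tau\|_F^2\le\langle\Gamma_\tau,\Gamma\rangle$, since $0\preceq\Gamma_\tau\preceq\Gamma$. Take $E=\Gamma_\tau/(2\lambda\Lambda)$ in (C.3). For a sample that is not exceptional,
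$$2\lambda\Lambda\,r_i\ge\tfrac34\langle\Gamma_\tau,\Gamma\rangle-d\Lambda\ge\tfrac3{64}d^2\sum_\ell\gamma_{i\ell}\min(\gamma_{i\ell},\tau)-d\Lambda,$$
where we dropped the nonnegative cross terms. Each sample contributes at most $\tau$ to $\mathcal S_\tau$. Summing, and using $\mathcal S_\tau>(n/d)\log^2d$, gives
$$\sum_ir_i\ge\frac{cd\,\mathcal S_\tau}{\tau\Lambda}-\tilde O(d).$$
Together with Step 2, this proves the lemma. ∎

### C.3 Stable fixed points are overconfident

Put $K=\lfloor d/\log^2d\rfloor$.

**Lemma C.3.** *W.h.p. the following holds for every array $a\in[0,1]^{n\times d}$ with at most $K$ nonzero entries. If $G_k=\sum_i\hat a_i(k)Y_{ik}$, then*
$$\Big(\sum_i|\hat a_i(k)|^2\Big)^{1/2}\le C|G_k|+1/d$$
*for all but $d/20$ frequencies $k$.*

*Proof.* Fix $a$ and condition on the true shifts. The $G_k$ with $0\le k\le d/2$ are independent real or circular complex Gaussians, with variances $v_k=\sum_i|\hat a_i(k)|^2$. So $\mathbb P(|G_k|<\beta\sqrt{v_k})\le\beta$. The probability that this happens for more than $d/20$ frequencies in $\mathbb Z_d$ is at most $2^d\beta^{d/40}$, which is at most $e^{-d}$ for a small constant $\beta$. A fine net of the sparse arrays has only $e^{O(K\log d)}=e^{o(d)}$ points. ∎

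**Proposition C.4.** *W.h.p., every stable fixed point satisfies $\mathcal S(x)\ge d/(\log d)^C$.*

*Proof.* We may assume $\mathcal S<K$. The continuous function $\mathcal S_\tau/\tau^2$ is at least $n$ at $\tau=1/d$ and less than $K$ at $\tau=1$. Choose $\tau$ with $\mathcal S_\tau=K\tau^2$, and let $H=\{(i,\ell):\gamma_{i\ell}>\tau\}$. Then
$$|H|\le K,\qquad\sum_H\gamma_{i\ell}\le K\tau,\qquad\sum_{H^c}\gamma_{i\ell}^2\le K\tau^2.$$

Take $\kappa=\log^2d$, so that $F=F(x)$ omits $o(d)$ frequencies. Let $a=\gamma\mathbf 1_H$, and let $G_k$ be as in Lemma C.3. Define a flat vector $v$ by $V_k=d^{-1/2}G_k/|G_k|$ when $k\in F$ and $G_k\ne0$, and $V_k=0$ otherwise. The fixed-point equation says that $\sum_{i,\ell}\gamma_{i\ell}\langle z_{i\ell}-x,v\rangle=0$. By Lemma C.1,
$$d^{-1/2}\sum_{k\in F}|G_k|=\sum_H\gamma_{i\ell}\langle z_{i\ell},v\rangle\le K\tau\|x\|+\tilde O(d\tau)=\tilde O(d\tau).$$
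Hence $|G_k|=\tilde O(\sqrt d\,\tau)$ for all but $d/20$ frequencies in $F$. By Lemma C.3, there is a set $A$ with $|A|\ge0.8d$ on which $\sum_i|\hat a_i(k)|^2=\tilde O(d\tau^2)$. By Parseval's identity, the weights outside $H$ have total squared Fourier mass at most $dK\tau^2$.

Stability and Lemma A.3 now give $\operatorname{tr}W_A^+=\tilde O(d^2\tau^2)$. Lemma C.2 gives $dK\tau=\tilde O(\operatorname{tr}W_A^+)$. Therefore $\tau\ge(\log d)^{-C}$, and $\mathcal S\ge K\tau^2$ completes the proof. ∎

### C.4 Fixed points of small norm are not overconfident

**Proposition C.5.** *Fix $\varepsilon\in(0,2-\nu)$, and put $\rho_0=(2-\nu-\varepsilon)\log d$ and $\delta=\varepsilon/14$. W.h.p., every fixed point with $\|x\|^2\le\rho_0$ satisfies $\mathcal S(x)=\tilde O(d^{1-\delta/2})$.*

*Proof.* Set $\kappa=d^\delta$, $\tau=d^{-3\delta}$ and $s=d^{-6\delta}$. Write $x=w+v$ with $v=\Pi_Fx$ and $F=F(x)$. Then $v$ is flat for $x$, and $w$ has $\tilde O(d^{1-\delta})$ nonzero Fourier coefficients.

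We claim that w.h.p., for every $x$ satisfying $\|x\|^2\le\rho_0$ and (B.1), there is a set $\mathcal I$ of $\tilde O(d^{1-\delta})$ samples such that
$$\langle z_{i\ell}-x,v\rangle\ge1\quad\text{whenever }i\notin\mathcal I\text{ and }\gamma_{i\ell}>\tau,\tag{C.4}$$
$$\sum_{i\notin\mathcal I}\sum_\ell\min(\gamma_{i\ell},\tau)^2=\tilde O(\kappa d\tau^2).\tag{C.5}$$

For each $F$, take separate fine nets of the vectors $w$ and $v$ that arise from such $x$, and keep the pairs with $\|w\|^2+\|v\|^2\le\rho_0+1$. There are $e^{O(d\log d)}$ triples $(F,w,v)$, but only $\exp\tilde O(d^{1-\delta})$ pairs $(F,w)$. It suffices to prove the claim on this net, with threshold $\tau/2$ and lower bound $2$ in (C.4).

**Step 1: The sparse part.** Define
$$\omega_\ell(y)=d^{-1}e^{\langle z_\ell,w\rangle-\|w\|^2/2},\qquad b(y)=e^{\rho_0+1-\|w\|^2}\|\omega(y)\|^2\ge e^{\|v\|^2}\|\omega(y)\|^2.$$
Then $Z_w=\sum_\ell\omega_\ell$, and $n\mathbb Eb\le ne^{\rho_0+1+2R\|w\|}/d=d^{1-14\delta+o(1)}$.

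Call a sample *regular* if $b(y_i)\le s^2$ and $Z_w(y_i)\ge d^{-\delta}$. This does not depend on $v$. By Markov's inequality and Lemma B.3, the expected number of irregular samples is at most $d^{1-\delta}$. Apply (A.5) to their indicators and to $\min(b,s^2)$, with a union bound over $(F,w)$ only. W.h.p. there are $\tilde O(d^{1-\delta})$ irregular samples, and
$$\sum_{i\text{ regular}}b(y_i)\le s^2d.\tag{C.6}$$

**Step 2: The normalizing constants.** Fix $(F,w,v)$, and condition on the true shifts and on the noise outside $F$. Put $g_{i\ell}=\langle\mathcal T_\ell^{-1}\xi_i,v\rangle$, which differs from $\langle z_{i\ell},v\rangle$ by at most $R\|v\|$. The vectors $g_i$ are independent centered Gaussians. Their covariance $\Sigma=\mathcal C_v^\top\mathcal C_v$ has norm at most $\kappa$ and diagonal entries $\|v\|^2$.

By Schur's inequality for entrywise products, $\|\Sigma^{\circ j}\|\le\kappa\|v\|^{2(j-1)}$. So the matrix with entries $e^{\Sigma_{\ell j}}-1$ has norm at most $\kappa e^{\|v\|^2}$. For a regular sample, the convex function
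$$\tilde Z_i=\sum_\ell\omega_\ell(y_i)e^{g_{i\ell}-\|v\|^2/2}$$
of the remaining noise therefore has mean at least $d^{-\delta}$ and variance at most $\kappa s^2=d^{-11\delta}$. Chebyshev's inequality and Lemma A.2 give $\mathbb P(\tilde Z_i<d^{-\delta}/2)\le e^{-cd^{9\delta}}$.

Except with probability $e^{-D}$, at most $d^{1-\delta}$ regular samples have $\tilde Z_i<d^{-\delta}/2$. Let $\mathcal I$ consist of these and the irregular samples. For $i\notin\mathcal I$,
$$\gamma_{i\ell}\le\pi_{i\ell}:=d^{2\delta}\omega_\ell(y_i)e^{g_{i\ell}-\|v\|^2/2}\le d^{-4\delta}e^{g_{i\ell}-\|v\|^2}.$$
So $\gamma_{i\ell}>\tau/2$ forces $g_{i\ell}-\|v\|^2\ge\delta\log d-\log2$. Since $\langle x,v\rangle=\|v\|^2$ and $R\|v\|=o(\log d)$, this proves (C.4).

**Step 3: The truncated weights.** Let $\Psi^2=\sum_{i\text{ regular}}\sum_\ell\min(\pi_{i\ell},\tau)^2$. For every $c>0$, the function $g\mapsto\min(ce^g,\tau)$ is $\tau$-Lipschitz. Hence $\Psi$ is $\tau\sqrt\kappa$-Lipschitz in the remaining noise. By (C.6), its conditional second moment is at most $d^{4\delta}s^2d\le\tau^2d$. Gaussian concentration gives $\Psi\le\tau\sqrt d+\tau\sqrt{2\kappa D}$, except with probability $e^{-D}$. This proves (C.5).

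**Step 4: The fixed-point equation.** Let $x$ be a fixed point with $\|x\|^2\le\rho_0$, and let $H=\{(i,\ell):i\notin\mathcal I,\ \gamma_{i\ell}>\tau\}$. By (C.5), $|H|=\tilde O(\kappa d)$. Split the identity $\sum_{i,\ell}\gamma_{i\ell}\langle z_{i\ell}-x,v\rangle=0$ into three parts.

- The samples in $\mathcal I$ contribute $\tilde O(d^{1-\delta/2})$ in absolute value, by Lemma A.1(2).
- The pairs in $H$ contribute at least $\sum_H\gamma_{i\ell}$, by (C.4).
- The remaining pairs contribute $\tilde O(\kappa^2\tau d)=\tilde O(d^{1-\delta})$ in absolute value, by Lemma C.1 and (C.5).

Thus $\sum_H\gamma_{i\ell}=\tilde O(d^{1-\delta/2})$, and
$$\mathcal S\le|\mathcal I|+\sum_H\gamma_{i\ell}+\tilde O(\kappa d\tau^2)=\tilde O(d^{1-\delta/2}).\qquad∎$$

### C.5 Proof of Theorem 3.1(2) and (3)

Propositions C.4 and C.5 exclude stable fixed points with $\|x\|^2\le(2-\nu-\varepsilon)\log d$. This proves part 2.

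In part 3, the lower bound is Proposition C.4, and the bound at $x^\star$ is Lemma A.1(3). For the upper bound, part 2 shows that the vector $h$ in Lemma B.4 has norm at least one. Hence $\mathbb E\|\gamma\|^2\le\mathcal O\le d^{1+2\eta}/n$. By (A.5), applied uniformly in $x$, we get $\mathcal S(x)\le2d^{1+2\eta}+CD$. ∎

## D Band-limited signals

Identify vectors supported on the frequencies $|k|\le k_0$ with their Fourier coefficients. They form a space $\mathcal V$ that does not depend on $d$, in which $x^\star=f$. The *continuous model* on $\mathcal V$ replaces the $d$ shifts by a uniform rotation of the circle. Let $\mathcal K(x)=\mathrm{KL}(P_{x^\star}\|P_x)$, and let $\mathcal K_\infty$ and $M_\infty$ be the divergence and the population EM map of the continuous model. Convexity of divergence gives
$$\mathcal K(x)\le\tfrac12d_{\rm orb}^2(x,x^\star),\qquad\mathcal K_\infty(x)\le\tfrac12\|x-f\|^2.\tag{D.1}$$

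### D.1 Two population lemmas

**Lemma D.1.** *If $\mathcal K(x)\to0$ along a sequence with $d\to\infty$, then $d_{\rm orb}(x_{\rm in},x^\star)\to0$. Likewise, if $\mathcal K_\infty(x)\to0$, then $x$ approaches the rotation orbit of $f$.*

*Proof.* The total variation distance between the two laws of $y_{\rm in}$ tends to zero. This forces $x_{\rm in}$ to stay bounded. Every subsequential limit has the same law as $f$ in the continuous model. Gaussian convolution is injective, so the limit is a rotation of $f$. Finally, the discrete orbit is $O(1/d)$-dense in the continuous one. ∎

**Lemma D.2.** *There is $r>0$ such that, for $g\in\mathcal V$ with $\|g-f\|<r$, the iterates $M_\infty^t(g)$ approach the rotation orbit of $f$. If $f=0$, this holds for every $g$.*

*Proof.* As in Proposition 2.2, $M_\infty(x)=x-\nabla\mathcal K_\infty(x)$, and each step decreases $\mathcal K_\infty$ by at least $\|\nabla\mathcal K_\infty\|^2/2$. The iterates are bounded, and their accumulation points are critical points with $\mathcal K_\infty\le r^2/2$. By Lemma D.1, it suffices to show that all critical points near the orbit lie on it.

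If $X_k^\star=0$, the $k$-th coefficient of $M_\infty(x)-x$ is $-X_kq_k$, by the computation preceding (A.2). So (A.2) shows that critical points have their Fourier support within that of $f$. This settles the case $f=0$.

In general, restrict to vectors with this support. The Hessian of $\mathcal K_\infty$ at $f$ is the Fisher information. If $v$ lies in its kernel, the derivative along $v$ of every moment of the observation vanishes, and hence so does that of every rotation-invariant polynomial of the signal. Apply this to $X_0$, $|X_k|^2$ and $X_k^j\overline{X_j}^{\,k}$, for positive $j,k$ in the support. It follows that $V_k=\mathrm ikcX_k^\star$ for some real $c$, so $v$ is tangent to the orbit. Therefore $\langle\nabla\mathcal K_\infty(f+v),v\rangle>0$ for all small nonzero $v$ normal to the orbit. Every point near the orbit is a rotation of such a point $f+v$, or lies on the orbit. ∎

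### D.2 Proof of Theorem 4.2

By (A.6), the MLE satisfies $\mathcal K(\hat x)\to0$ in probability, so part 1 follows from Lemma D.1.

By (A.2), every $k$ with $|k|>k_0$ and $X_k\ne0$ belongs to the set $A$ of Lemma B.4. This gives part 2. Cauchy–Schwarz gives $\|x_{\rm out}\|^2\le\|h\|^2\le4d^{1+\eta/2}/\sqrt n$, which is the upper bound in part 3. For $\nu>2$, it also shows that every fixed point has $\|x\|\le C$.

For the lower bound, let $A=\{k:|k|>d/10\}$. Lemma A.3 and (A.5) give, at every stable fixed point,
$$cd\sqrt n\le\Lambda\Big(2n\sum_{k\in A}q_k+CdD\Big).$$
Since $\nu>2$, it follows that $\sum_{k\in A}q_k\ge cd/(\sqrt n\log d)$.

To bound this sum from above, remove the mean of $x$, which does not change $\gamma$. Write $s_\ell=\langle z_\ell,x\rangle=s_\ell^{\rm in}+s_\ell^{\rm out}$. Jensen's inequality gives $\sum_\ell e^{s_\ell}\ge d$. Let $a_\ell$ be the Taylor polynomial of the exponential of degree $j=\lfloor d/(10k_0+10)\rfloor$, evaluated at $s_\ell^{\rm in}$. Then $\hat a$ vanishes on $A$, so Parseval's identity gives
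$$\sum_{k\in A}q_k\le\frac1d\sum_\ell\mathbb E(e^{s_\ell}-a_\ell)^2\le C\|x_{\rm out}\|^2+(C/j)^j.$$
Here we used that, given the true shift, $s_\ell^{\rm in}$ and $s_\ell^{\rm out}$ are Gaussian with means and standard deviations $O(1)$ and $O(\|x_{\rm out}\|)$, respectively. The lower bound follows. ∎

### D.3 Proof of Theorem 4.3

The population map $M$ preserves $\mathcal V$. By convergence of Riemann sums, $M\to M_\infty$ locally uniformly on $\mathcal V$. Also $0\preceq\nabla M\preceq\mathbb E\sum_\ell\gamma_\ell z_\ell z_\ell^\top$, so (A.1) shows that $M$ is Lipschitz on bounded sets, uniformly in $d$. With (A.6), induction gives $\|\hat x^{(t)}-M_\infty^t(g)\|\to0$ in probability for each fixed $t$.

Fix $\beta>0$. By Lemma D.2, there is a fixed $t_0$ such that $d_{\rm orb}(\hat x^{(t_0)},x^\star)\le\beta$ w.h.p. The ascent inequality, (A.6) and (D.1) then give
$$\sup_{t\ge t_0}\mathcal K(\hat x^{(t)})\le\beta^2/2+o(1),\qquad\sum_{t\ge t_0}\|\hat x^{(t+1)}-\hat x^{(t)}\|^2\le\beta^2+o(1).$$
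By Lemma D.1, the first bound makes the in-band error arbitrarily small for small $\beta$, uniformly over $t\ge t_0$ and in the limit.

Apply Lemma B.2 to the out-of-band frequencies, on which $m_\star$ vanishes. It gives
$$\|\hat x^{(t+1)}_{\rm out}\|^2\le\|\hat x^{(t)}_{\rm out}\|^2+2d^{1+\eta}/n+\|\hat x^{(t+1)}-\hat x^{(t)}\|^2.$$
Hence $\|\hat x_{\rm out}^{(t)}\|^2\le2\beta^2+2td^{1+\eta}/n+o(1)$ for all $t\ge t_0$. Taking $\eta<\varepsilon$ and then $\beta\to0$ proves part 1.

By Proposition 2.2, the iterates converge almost surely to a stable fixed point. Part 2 follows from Theorem 3.1 and the identity $d_{\rm orb}^2(x,x^\star)=d_{\rm orb}^2(x_{\rm in},x^\star)+\|x_{\rm out}\|^2$. ∎

### D.4 Proof of Corollary 4.4

Part 1 is a case of Theorem 4.3(1). For part 2, put $\mu=\sqrt{d/n}$. A maximizer satisfies $(1+\mu)x=M_n(x)$, so it lies in $\mathcal B$. Lemma B.2 gives $\mu\|x_{\rm out}\|^2\le d^{1+\eta}/n$, and hence $\|x_{\rm out}\|\to0$. Comparing the objective at $x$ and at $x^\star$, and using (A.6), gives $\mathcal K(x)\le\mu R^2/2+o(1)$. Lemma D.1 completes the proof. ∎
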